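\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}

\title{The Exact Price of Bayes Sufficiency for All Losses at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information that a representation must keep depends on the loss, yet representations are often fixed before the loss is known. This paper determines the cost of that ignorance. Fix any joint distribution, and suppose that each loss with values in $[0,1]$ has its own $b$-bit representation with excess risk at most $\varepsilon$. Then, for every integer $m\ge1$ and every $\eta\in(0,1)$, one representation with $(1+1/m)b+O(1+\log(m/\eta))$ bits has excess risk at most $(m+1)\varepsilon+\eta$ for all these losses simultaneously. Nothing in the bound depends on the input space or the label space. The tradeoff is exact: if the number of bits may grow by a factor $\alpha>1$, the smallest worst-case factor in the excess risk is $1+\lceil 1/(\alpha-1)\rceil$, and no finite factor is possible at $\alpha=1$. Encoders may be randomized. With finitely many labels, deterministic encoders attain the same factor for nonatomic inputs and the factor $2m+1$ for arbitrary inputs. A further theorem removes the additive error: $O(1+b+\log(1/\eta))$ bits give excess risk $(2+\eta)\varepsilon$, however small $\varepsilon$ is.
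\end{abstract}

\section{Introduction}
\label{sec:introduction}

An encoder is often trained once, frozen, and later used for decisions that were not specified during training. Sevetlidis \cite{Sev26a} calls a representation Bayes-sufficient for a loss when a head on it can act Bayes-optimally. He shows that, when the Bayes action is unique, the least information with this property is a loss-dependent quotient of the input. A representation compressed to one quotient can fail under another loss \cite{Sev26b}. How much larger must a representation be if it has to serve every loss?

For exact sufficiency and finitely many labels the answer is classical. The quotient of the Brier loss is the conditional law of the label, and this serves every loss. One loss is thus as demanding as all of them together. Under a finite bit budget the argument breaks down. The conditional law must be quantized, each loss prefers its own quantizer, and there are infinitely many losses. An approximate theory of Bayes sufficiency is the first open direction listed in \cite{Sev26a}.

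An example shows that there is a real gap. Let the label be uniform on a very large set. Half of the time the input reveals the label. Otherwise it reveals a pseudorandom list that contains the label and a small constant fraction of all labels. For any given bounded loss, a constant number of bits gives excess risk at most about $1/2$. Yet every representation with a constant number of bits has excess risk close to $1$ for some loss.

To state the general result, let $s_P(N)$ be the worst excess risk, over losses with values in $[0,1]$, when an $N$-valued representation is chosen after the loss. Let $u_P(M)$ be the same quantity when an $M$-valued representation is chosen before the loss. The two differ only in the order of a supremum and an infimum.

There are three contributions. First, the order can be exchanged for every distribution $P$. For all integers $N,m\ge1$,
\[
u_P\bigl(\lceil (5m/\eta)^5N^{1+1/m}\rceil\bigr)\le (m+1)\,s_P(N)+\eta
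\]
(Theorem~\ref{thm:upper}). Second, this is sharp for every $m$. At sizes of order $N^\alpha$ with $\alpha>1$, the best possible factor is exactly $1+\lceil1/(\alpha-1)\rceil$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:price}). Third, at polynomial size the additive term can be removed: $u_P(\mathrm{poly}(N/\eta))\le(2+\eta)s_P(N)$ (Theorem~\ref{thm:mult}).

Section~\ref{sec:related} reviews earlier work and credits the tools used. Section~\ref{sec:theory} constructs the universal representations, and Section~\ref{sec:lower} gives matching examples. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss limitations and conclude. Appendix~\ref{app:borel} passes from finite to standard Borel spaces, and Appendix~\ref{app:mult} proves the multiplicative bound.

\section{Related work}
\label{sec:related}

The question comes from the Bayes-quotient framework \cite{Sev26a,Sev26b}. Those papers characterize exact sufficiency for a fixed loss and quantify the failure of a given representation under log loss. Rate--regret formulations have been studied for a fixed decision problem \cite{Walsh26} and, with an information constraint, for families of tasks \cite{Sol26}. Here the constraint is the number of values of the representation. This constraint is not convex, so the minimax theorem does not exchange the quantifiers. Omnipredictors \cite{GKRSW22} also serve many losses at once, but their benchmark is a hypothesis class, and their size is not compared with that of the best loss-specific representation.

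Sufficiency for all decision problems is due to Blackwell \cite{Bla53}, and its approximate form to Le Cam \cite{LeC64}. The quantity $u_P(M)$ is the least Le Cam deficiency of an $M$-valued statistic, with the prior held fixed. Sharp size bounds are known for regular parametric models \cite{HT18}, and for log loss with a fixed number of labels \cite{KT17}. Their exponents depend on the dimension. The present bounds instead compare two quantities attached to the same, arbitrary, distribution. No earlier dimension-free bound on $u_P$ in terms of $s_P$ appears to be known.

In information theory, $u_P(M)$ is the optimal error of one-shot blind compression of an ensemble of classical distributions. Koashi and Imoto \cite{KI01} found the asymptotic rate at vanishing error, and Anshu, Leung and Touchette \cite{ALT19} proved lower bounds at constant error. Shared randomness convexifies such problems \cite{Win02}, and $s_P(N)$ corresponds to compression with shared randomness. Newman's sampling argument \cite{New91} removes shared randomness at a cost that grows with the alphabets. The results below give the exact alphabet-free cost for blind compression.

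Several standard tools are used. The codebook in Section~\ref{sec:codebook} combines soft covering \cite{Wyn75,Cuff13} with the likelihood encoder \cite{SCP16}. The size condition in Lemma~\ref{lem:kernel} is a bound on maximal leakage \cite{IWK20}, and the tests in Lemma~\ref{lem:crossing} are of the kind used in hypothesis-testing converses \cite{PPV10}. Squaring an operator to make it easier to approximate is a familiar device in functional analysis. The examples use random Cayley graphs \cite{AR94} and the expander mixing argument. The new step in the upper bound is Lemma~\ref{lem:crossing}, which charges one unit of regret for each level that the information density falls through. The resulting staircase resembles the size--stretch tradeoff for graph spanners \cite{ADDJS93}.

\section{Theory}
\label{sec:theory}

The construction has three steps. The loss-specific representations are first averaged into a kernel that nearly preserves $P$. This kernel is then applied twice. Finally, the intermediate variable is restricted to a random codebook, whose size is governed by the information about the label lost in the second application.

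\subsection{Loss-specific and universal regret}

Let $(X,Y)\sim P$ on standard Borel spaces $\X\times\Y$. A \emph{loss} is a measurable map $\ell:\mathsf A\times\Y\to[0,1]$, where the action space $\mathsf A$ is any nonempty standard Borel space. An \emph{$M$-valued representation} is $H=h(X,U)\in[M]=\{1,\dots,M\}$, with $U$ independent of $(X,Y)$. Heads do not see $U$. The representation is \emph{deterministic} if $H=h(X)$. Write
\[
R_\ell(H):=\inf_c\E\,\ell(c(H),Y),\qquad \Reg_\ell(H):=R_\ell(H)-R_\ell(X),
\]
where $c$ ranges over measurable heads.

\begin{definition}[Loss-specific and universal regret]
With the infima taken over $M$-valued representations,
\[
s_P(M):=\sup_\ell\inf_H\Reg_\ell(H),\qquad u_P(M):=\inf_H\sup_\ell\Reg_\ell(H).
\]
The quantity $u_P^{\det}(M)$ is defined like $u_P(M)$, using deterministic representations only.
\end{definition}

For a fixed loss and head one can fix a good value of $U$, so randomization does not affect $s_P$. Clearly $s_P\le u_P\le u_P^{\det}$.

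Until Section~\ref{sec:main}, the spaces $\X$ and $\Y$ are finite. For a signed measure $F$ on $\X\times\Y$ and a nonnegative kernel $K$ on $\X$, put $FK(x',y):=\sum_xF(x,y)K(x'|x)$. For probability measures, $\TV(P,Q)=\frac12\|P-Q\|_1=\|(P-Q)_+\|_1$. A \emph{decoder} draws a reconstruction $X'\in\X$ from a law depending only on $H$. The following is Le Cam's randomization criterion \cite{LeC64} for a fixed prior.

\begin{lemma}[Universal regret as reconstruction error]
\label{lem:lecam}
For every representation $H$,
\[
\sup_\ell\Reg_\ell(H)=\min_{\text{decoders}}\TV\bigl(\operatorname{Law}(X',Y),P\bigr).
\]
\end{lemma}

\begin{proof}
For any predictor $f$, the risks of $f(X')$ and $f(X)$ differ by at most the total variation distance. Randomized heads are no better than deterministic ones, which gives ``$\le$''. By the minimax theorem the right side equals
$\max_{\ell:\X\times\Y\to[0,1]}\{R_\ell(H)-\E\,\ell(X,Y)\}$. Since $\E\,\ell(X,Y)\ge R_\ell(X)$, this gives ``$\ge$''.
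\end{proof}

\subsection{A kernel that nearly preserves the distribution}
\label{sec:kernel}

Fix $N$ and write $\varepsilon:=s_P(N)$.

\begin{lemma}[Averaged representations]
\label{lem:kernel}
There is a Markov kernel $T$ on $\X$ such that, with $\bar T(x'):=\max_xT(x'|x)$,
\[
\TV(PT,P)\le\varepsilon\qquad\text{and}\qquad\sum_{x'}\bar T(x')\le N.
\]
\end{lemma}

\begin{proof}
For each loss $\ell$ with action space $\X$, some map $f:\X\to\X$ with at most $N$ values satisfies
$\E\,\ell(f(X),Y)\le R_\ell(X)+\varepsilon\le\E\,\ell(X,Y)+\varepsilon$.
By the minimax theorem, one random map $f$ of this kind, independent of $(X,Y)$, satisfies $\E\,\ell(f(X),Y)\le\E\,\ell(X,Y)+\varepsilon$ for all such $\ell$. Set $T(x'|x):=\Pr(f(x)=x')$. The first claim follows. The second holds because $\bar T(x')\le\Pr(x'\in f(\X))$.
\end{proof}

The kernel $T$ is not yet a small representation, since its output may range over all of $\X$. Consider the Markov chain
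\[
Y\to X_0\to X_1\to X_2,\qquad (X_0,Y)\sim P,
\]
whose last two steps use $T$. Let $P_a=PT^a$ be the law of $(X_a,Y)$, let $\mu_a$ be the law of $X_a$, and let $\pi$ be the law of $Y$. Labels of probability zero are discarded. Kernels contract total variation, so
\begin{equation}
\label{eq:tv}
\TV(P_a,P_b)\le(b-a)\varepsilon\qquad(0\le a<b\le2).
\end{equation}
Define
\[
g_a(x,y):=\frac{P_a(x,y)}{\mu_a(x)\pi(y)},\qquad G_a:=g_a(X_a,Y),\qquad S_a:=\frac{T(X_a|X_{a-1})}{\mu_a(X_a)}\quad(a\ge1),
\]
with $g_a(x,\cdot)=1$ when $\mu_a(x)=0$. Thus $\sum_y\pi(y)g_a(x,y)=1$ for every $x$. The following moment bounds will be used:
\begin{equation}
\label{eq:moments}
\E S_1,\ \E S_2,\ \E G_1,\ \E[S_2/G_2]\le N,\qquad \E[1/G_2],\ \E[G_1/G_0]\le1.
\end{equation}
For the first four, use
\[
S_a\le\frac{\bar T(X_a)}{\mu_a(X_a)},\qquad G_1\le\frac{\bar T(X_1)}{\mu_1(X_1)},\qquad \frac{S_2}{G_2}\le\frac{\bar T(X_2)\pi(Y)}{P_2(X_2,Y)}.
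\]
The last two expectations are at most $\sum\mu_2(x)\pi(y)=1$ and $\sum\mu_0(x)\pi(y)T(w|x)g_1(w,y)=1$. This derivation uses only the bound on $\sum\bar T$, so \eqref{eq:moments} holds for any initial law of $(X_0,Y)$.

\subsection{Level crossings of the information density}

The variable $\log G_a$ is the pointwise information that $X_a$ carries about $Y$. It tends to decrease along the chain, while \eqref{eq:tv} says that the joint law barely changes. It can therefore fall through a fixed level only rarely.

\begin{lemma}[Level crossing]
\label{lem:crossing}
For $0\le a<b\le2$, $t>0$ and $\delta\in(0,1)$, the event
\[
C_{a,b}(t):=\{G_a>t/\delta,\ G_b\le\delta t\}
\]
has probability at most $(b-a)\varepsilon+2\delta$.
\end{lemma}

\begin{proof}
Call $\phi:\X\times\Y\to[0,1]$ admissible if $\sum_y\pi(y)\phi(x,y)\le1/t$ for every $x$. Let $V_a$ be the maximum of $\E\,\phi(X_a,Y)$ over admissible $\phi$. By \eqref{eq:tv}, $V_a\le V_b+(b-a)\varepsilon$. Let $\phi$ attain $V_b$, and put
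\[
\psi(x,x',y):=\max\bigl\{(1-\delta)\phi(x',y),\ \one\{g_a(x,y)>t/\delta\}\bigr\}.
\]
Markov's inequality gives $\sum_y\pi(y)\psi(x,x',y)\le(1-\delta)/t+\delta/t=1/t$. Hence $\sum_{x'}T^{b-a}(x'|x)\psi(x,x',y)$ is admissible, and so $\E\,\psi(X_a,X_b,Y)\le V_a$. Therefore
\[
\E\bigl[\psi(X_a,X_b,Y)-\phi(X_b,Y)\bigr]\le(b-a)\varepsilon.
\]
The integrand equals $1-\phi(X_b,Y)$ when $G_a>t/\delta$, and is at least $-\delta$ otherwise. In both cases it is at least
\[
\one_{C_{a,b}(t)}-\phi(X_b,Y)\one\{G_b\le\delta t\}-\delta.
\]
Finally, $\E[\phi(X_b,Y)\one\{G_b\le\delta t\}]\le\delta t\sum_{x,y}\mu_b(x)\pi(y)\phi(x,y)\le\delta$.
\end{proof}

\subsection{A random codebook for the middle variable}
\label{sec:codebook}

Put $\Lambda_a:=G_aS_2/G_2$ for $a=0,1$. On a path $(Y,X_0,X_1,X_2)=(y,x,w,x')$ of positive probability,
\begin{equation}
\label{eq:lambda}
\Lambda_0=\frac{P(x,y)\,T(x'|w)}{\mu_0(x)\,P_2(x',y)},\qquad
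\Lambda_1=\frac{P_1(w,y)\,T(x'|w)}{\mu_1(w)\,P_2(x',y)}.
\end{equation}

\begin{lemma}[Codebook bound]
\label{lem:codebook}
If $\delta\in(0,1)$, $\theta\ge N$ and $M\ge\theta/\delta^2$, then
\[
u_P(M)\le2\varepsilon+\Pr(\Lambda_1>\theta)+2\delta,\qquad
u_P^{\det}(2M)\le2\varepsilon+\Pr\bigl(\max\{\Lambda_0,\Lambda_1\}>\theta\bigr)+3\delta.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of positive-probability paths with $\Lambda_1\le\theta$. For the second bound, require $\Lambda_0\le\theta$ as well. Draw $Z_1,\dots,Z_M$ independently from $\mu_1$, and set
\begin{equation}
\label{eq:weights}
a_i(x):=\frac{T(Z_i|x)}{M\mu_1(Z_i)},\qquad A(x):=\sum_ia_i(x).
\end{equation}
If $\mu_0(x)>0$ then $\E A(x)=1$. Moreover $\sum_x\mu_0(x)\operatorname{Var}A(x)\le\E S_1/M\le\delta^2$. Hence
\begin{equation}
\label{eq:norm}
\E\sum_x\mu_0(x)(A(x)-1)_+\le\delta.
\end{equation}
For any nonnegative weights $v=(v_i(x))$, define
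\[
Q[v](x',y):=\sum_{x,i}P(x,y)\,v_i(x)\,T(x'|Z_i)\,\one_{\mathcal G}(y,x,Z_i,x').
\]
Suppose that $v$ is an encoder, meaning that $v_i(x)=\Pr(H=i\mid X=x)$, and that $i$ is decoded by $T(\cdot|Z_i)$. Then the law of $(X',Y)$ dominates $Q[v]$. By Lemma~\ref{lem:lecam} and \eqref{eq:tv},
\begin{equation}
\label{eq:deficit}
\sup_\ell\Reg_\ell(H)\le2\varepsilon+\|(P_2-Q[v])_+\|_1.
\end{equation}

Fix $(x',y)$ with $P_2(x',y)>0$. By \eqref{eq:lambda}, the ratio $Q[a](x',y)/P_2(x',y)$ is an average of $M$ independent variables in $[0,\theta]$, each with mean $\Pr(\mathcal G\mid X_2=x',Y=y)$. Its variance is at most $\theta/M\le\delta^2$. Consequently
\[
\E\|(P_2-Q[a])_+\|_1\le\Pr(\mathcal G^c)+\delta.
\]
Choose an encoder $e$ with $e_i(x)\ge a_i(x)/\max\{1,A(x)\}$. Then $\|(Q[a]-Q[e])_+\|_1\le\sum_x\mu_0(x)(A(x)-1)_+$. By \eqref{eq:norm}, some codebook satisfies
\[
\|(P_2-Q[e])_+\|_1\le\Pr(\mathcal G^c)+2\delta.
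\]
With \eqref{eq:deficit}, this proves the first bound.

For the second bound, fix such a codebook and call $x$ light if $\mu_0(x)\le1/M$. Independently for each light $x$, draw one index from $e(x)$ and replace $e(x)$ by the point mass at that index. The new encoder $e'$ has $\E Q[e']=Q[e]$. Since $\Lambda_0\le\theta$ on $\mathcal G$, each light input contributes at most $(\theta/M)P_2(x',y)$ to $Q[e'](x',y)$. Thus
\[
\operatorname{Var}Q[e'](x',y)\le\delta^2P_2(x',y)\,Q[e](x',y).
\]
The Cauchy--Schwarz inequality gives $\E\|Q[e']-Q[e]\|_1\le\delta$. Fix a realization within this bound. Fewer than $M$ inputs are not light. Giving each of them its own symbol produces a deterministic $2M$-valued representation from which a head can simulate $e'$. Apply \eqref{eq:deficit} to $e'$.
\end{proof}

\subsection{Universal representations}
\label{sec:main}

The spaces are now standard Borel again.

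\begin{theorem}[One representation for all losses]
\label{thm:upper}
For every $P$, all integers $N,m\ge1$ and every $\eta\in(0,1)$,
\begin{equation}
\label{eq:main}
u_P\bigl(\lceil(5m/\eta)^5N^{1+1/m}\rceil\bigr)\le(m+1)\,s_P(N)+\eta.
\end{equation}
If $\Y$ is finite and $P_X$ is nonatomic, the same bound holds for $u_P^{\det}$. If $\Y$ is finite and $P_X$ is arbitrary, then
\begin{equation}
\label{eq:det}
u_P^{\det}\bigl(2\lceil(9m/\eta)^8N^{1+1/m}\rceil\bigr)\le(2m+1)\,s_P(N)+\eta.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:borel}, it suffices to prove \eqref{eq:main} and \eqref{eq:det} on finite spaces. Put $B:=N^{1/m}$. By \eqref{eq:moments}, each of the inequalities
\begin{equation}
\label{eq:typical}
G_2>\delta,\qquad G_1\le N/\delta,\qquad S_2\le N/\delta
\end{equation}
fails with probability at most $\delta$.

Suppose that \eqref{eq:typical} holds and that none of the $m-1$ events $C_{1,2}(B^j)$, $1\le j<m$, occurs. Let $j\in\{1,\dots,m\}$ be least with $G_1\le B^j/\delta$. Then $G_2>\delta B^{j-1}$. For $j=1$ this is part of \eqref{eq:typical}, and for $j>1$ it holds because $C_{1,2}(B^{j-1})$ does not occur. Hence $\Lambda_1\le\theta:=NB/\delta^3$. By Lemma~\ref{lem:crossing},
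\[
\Pr(\Lambda_1>\theta)\le(m-1)(\varepsilon+2\delta)+3\delta.
\]
Lemma~\ref{lem:codebook} gives $u_P(\lceil NB/\delta^5\rceil)\le(m+1)\varepsilon+(2m+3)\delta$. Taking $\delta=\eta/(5m)$ proves \eqref{eq:main}.

For \eqref{eq:det}, suppose that \eqref{eq:typical} holds, that $G_1\le G_0/\delta$, and that none of $C_{0,1}(N/\delta^2)$ and $C_{0,2}(B^j)$, $1\le j<m$, occurs. These conditions fail with probability at most
\[
4\delta+(\varepsilon+2\delta)+(m-1)(2\varepsilon+2\delta).
\]
Since $G_1\le N/\delta$ and $C_{0,1}(N/\delta^2)$ does not occur, $G_0\le N/\delta^3$. Let $j\in\{1,\dots,m\}$ be least with $G_0\le B^j/\delta^3$. As before, $G_2>\delta B^{j-1}$. Hence $G_0/G_2\le B/\delta^4$ and $\max\{\Lambda_0,\Lambda_1\}\le NB/\delta^6$. Lemma~\ref{lem:codebook} gives
$u_P^{\det}(2\lceil NB/\delta^8\rceil)\le(2m+1)\varepsilon+(2m+7)\delta$. Take $\delta=\eta/(9m)$.

The nonatomic statement follows from the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW51}. Given finitely many finite nonatomic measures $\nu_y$ and measurable $e_1,\dots,e_M\ge0$ with sum one, it provides a measurable partition $(E_i)$ with $\nu_y(E_i)=\int e_i\,d\nu_y$ for all $i,y$. With $\nu_y=P(\cdot\times\{y\})$, this replaces any encoder by a deterministic one without changing the law of $(H,Y)$.
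\end{proof}

The proof explains the factor $m+1$. Two units of regret pay for the two applications of $T$. Each of the other $m-1$ units pays for one level, and these levels cut the range of the information density into $m$ parts.

\subsection{Arbitrarily small regret}

Making $\eta$ comparable to $s_P(N)$ in Theorem~\ref{thm:upper} costs a number of extra bits of order $\log(1/s_P(N))$. At polynomial size, this dependence on the accuracy can be avoided altogether.

\begin{theorem}[Purely multiplicative bound]
\label{thm:mult}
There is an absolute constant $C$ such that, for every $P$, every $N\ge1$ and every $\eta\in(0,1)$,
\[
u_P\bigl(\lceil CN^{11}/\eta^4\rceil\bigr)\le(2+\eta)\,s_P(N).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mult}. It first finds $N$ cells on which the conditional law of $Y$ varies by only $O(N^2s_P(N))$ on average. It then reproduces the contribution of the cell averages exactly, so that sampling error affects only the variation.

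\section{Matching constructions}
\label{sec:lower}

This section shows that \eqref{eq:main} is sharp for every $m$. The input is a noisy copy of the label, with a random noise level that is observed. For a known loss, one can compress by moving to the next noise level. No fixed small representation can reproduce any of the levels.

\begin{theorem}[Separation]
\label{thm:lower}
Let $k\ge1$ be an integer, $0<\varepsilon\le1/(k+1)$ and $0<\gamma<1$. There is a constant $C=C(k,\gamma)$ such that, for all sufficiently large $n=2^r$, some distribution $P$ on finite spaces satisfies
\[
s_P\bigl(\lceil Cn^{1-1/k}\rceil\bigr)\le\varepsilon+\gamma,\qquad
u_P\bigl(\lfloor n/r^{2k+4}\rfloor\bigr)\ge(k+1)\varepsilon-3\gamma.
\]
\end{theorem}

\subsection{Noise levels on a Cayley graph}

Let $\V=\mathbb F_2^r$ and $d:=\lfloor(\gamma n)^{1/k}\rfloor$. Choose $\Xi\subseteq\V$ of size $d$ such that
\[
\Bigl|\sum_{\xi\in\Xi}\chi(\xi)\Bigr|\le\sqrt{2d\ln(2n)}
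\]
for every nontrivial character $\chi$. Such a set exists: by Hoeffding's inequality for sampling without replacement \cite{Hoe63}, a random set violates each of the $n-1$ conditions with probability at most $1/n$.

Let $W(y,v):=\one\{v-y\in\Xi\}/d$ and $\lambda:=(2\ln(2n))^k$. The characters diagonalize $W$. Hence, for $0\le j\le k$,
\begin{equation}
\label{eq:spectral}
\bigl\|W^j-\tfrac1n\one\one^\top\bigr\|_{\mathrm{op}}^2\le\frac{\lambda}{d^j},\qquad
\|W^j\|_F^2\le1+\frac{n\lambda}{d^j}\le\frac{2n\lambda}{d^j}.
\end{equation}
Let $P^{(j)}(v,y):=W^j(y,v)/n$. This is the law of $(Y+\xi_1+\dots+\xi_j,\,Y)$, where $Y$ is uniform on $\V$ and the $\xi_i$ are independent and uniform on $\Xi$.

\begin{lemma}[No level is a short mixture]
\label{lem:rank}
Let $n$ be sufficiently large in terms of $k$ and $\gamma$, and let $0\le j\le k$. If $Q$ is a mixture of $M\le n/r^{2k+4}$ product distributions on $\V\times\V$, then there is a set $E$ with $P^{(j)}(E)\ge1-\gamma$ and $Q(E)\le2\gamma$.
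\end{lemma}

\begin{proof}
Write the components of $Q$ as $a_i(y)b_i(v)$, and put $t:=1/(\lambda r^3d^j)$. Let $F$ be the set of pairs with $a_i(y)b_i(v)\ge t$ for some $i$, and let $E:=\operatorname{supp}P^{(j)}\setminus F$. Since $|F|\le M/t$, the Cauchy--Schwarz inequality and \eqref{eq:spectral} give
\[
P^{(j)}(F)\le\sqrt{M/t}\;\frac{\|W^j\|_F}{n}\le\sqrt{\frac{2M\lambda^2r^3}{n}}=O_k(r^{-1/2}).
\]

Now fix one component $a(y)b(v)$. For integers $l\ge0$, define
\[
a^{(l)}:=a\,\one\{2^{-l-1}<a\le2^{-l}\},\qquad b^{(l)}:=b\,\one\{b<2^{l+1}t\}.
\]
Then $\|a^{(l)}\|_2^2\|b^{(l)}\|_2^2\le2t\|a^{(l)}\|_1\le2t\min\{1,2^{r-l}\}$. Every nonzero entry of $W^j$ is at least $d^{-j}$, and $a(y)b(v)<t$ on $E$. The mass that this component gives to $E$ is therefore at most
\[
\sum_{l\ge0}d^j\langle a^{(l)},W^jb^{(l)}\rangle
\le\frac{d^j}{n}+\sqrt{\lambda d^j}\sum_{l\ge0}\|a^{(l)}\|_2\|b^{(l)}\|_2
\le\gamma+\sqrt{2/r^3}\,(r+4).
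\]
Average over the components and take $r$ large.
\end{proof}

\subsection{The separating distribution}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $j\in\{0,\dots,k\}$, with probability $\varepsilon$, let $X=(j,V)$ with $(V,Y)\sim P^{(j)}$. With the remaining probability, let $X=Y=\ast$, a new symbol. This defines $P$.

\emph{Loss-specific regret.} Put $L:=\lceil(n/d)\ln(1/\gamma)\rceil$, and draw $Z_1,\dots,Z_L$ independently and uniformly from $\V$. Encode an input $(j,v)$ with $j<k$ by $(j,i)$, where $i$ is the first index with $Z_i\in v+\Xi$. Decode $(j,i)$ as $X'=(j+1,Z_i)$. If there is no such index, and for all other inputs, use one further symbol that is decoded as $\ast$. The number of symbols is $kL+1\le Cn^{1-1/k}$.

For each $v$, an index exists with probability $1-(1-d/n)^L\ge1-\gamma$. Given that it exists, the selected $Z_i$ is uniform on $v+\Xi$. Averaged over the codebook, the law of $(X',Y)$ therefore dominates $(1-\gamma)P$ off level $0$. Its total variation distance from $P$ is at most $\varepsilon+\gamma$. Thus, for every loss and every predictor $f$, some codebook satisfies
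$\E\,\ell(f(X'),Y)\le\E\,\ell(f(X),Y)+\varepsilon+\gamma$.

\emph{Universal regret.} Take any representation with $M\le n/r^{2k+4}$ values and any decoder. The variables $X'$ and $Y$ are independent given $H$, so their joint law $Q$ is a mixture of $M$ product distributions. The same is true after conditioning on the rectangle $(\{j\}\times\V)\times\V$, whenever that rectangle has positive $Q$-mass. Apply Lemma~\ref{lem:rank} on each such rectangle, take the whole rectangle otherwise, and let $E$ be the union of the resulting sets. Then $P(E)\ge(1-\gamma)(k+1)\varepsilon$ and $Q(E)\le2\gamma$. Lemma~\ref{lem:lecam} completes the proof.
\end{proof}

\subsection{The exact price}

\begin{definition}[Price of universality]
For $\alpha>0$, let $\kappa(\alpha)$ be the infimum of all $c\ge0$ with the following property. For every $\eta>0$ there is $C>0$ such that
\[
u_P(\lceil CN^\alpha\rceil)\le c\,s_P(N)+\eta\qquad\text{for all }P\text{ and }N.
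\]
\end{definition}

\begin{corollary}[The staircase]
\label{cor:price}
For $\alpha>1$,
\[
\kappa(\alpha)=1+\Bigl\lceil\frac1{\alpha-1}\Bigr\rceil,
\]
and $\kappa(\alpha)=\infty$ for $\alpha\le1$. The same formula holds for deterministic representations over the class of distributions with finitely many labels and nonatomic inputs.
\end{corollary}

\begin{proof}
Let $\alpha>1$ and $m=\lceil1/(\alpha-1)\rceil$. Then $\alpha\ge1+1/m$, so Theorem~\ref{thm:upper} gives $\kappa(\alpha)\le m+1$.

Suppose that $c$ has the stated property for some $\alpha>0$, and that $\alpha(1-1/k)<1$. Apply Theorem~\ref{thm:lower} with $\varepsilon=1/(k+1)$. There $N^\alpha=o(n/r^{2k+4})$, so
\[
1-3\gamma\le c\Bigl(\frac1{k+1}+\gamma\Bigr)+\eta.
\]
Letting $\gamma,\eta\to0$ gives $c\ge k+1$. One may take $k=m$ when $\alpha>1$, and any $k$ when $\alpha\le1$. For the last statement, append an independent uniform coordinate to $X$. This makes the input nonatomic and changes neither $s_P$ nor $u_P$.
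\end{proof}

\begin{center}
\begin{tabular}{lc}
\toprule
\textbf{Factor in the number of bits} & \textbf{Optimal factor in the regret}\\
\midrule
$\alpha\ge2$ & $2$\\
$3/2\le\alpha<2$ & $3$\\
$4/3\le\alpha<3/2$ & $4$\\
$1+\frac1m\le\alpha<1+\frac1{m-1}$ & $m+1$\\
$\alpha\le1$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

When $k=1$, the loss-specific size in Theorem~\ref{thm:lower} is a constant while $n$ is arbitrary. This is the example of the introduction. It shows that no function of $N$, however large, brings the factor below $2$. In particular, the constant $2$ in Theorem~\ref{thm:mult} is optimal.

\begin{remark}[Convexity of the loss class is not enough]
\label{rem:convex}
Theorem~\ref{thm:upper} has no analogue for general convex classes of losses. Take $k=1$, and let $X=Y$ be uniform on $\V$. Let $\mathcal L$ be the compact convex class of losses $\ell:\V\times\V\to[0,1]$ whose mean under $P^{(1)}$ is at most $\gamma$. Each has Bayes risk at most $\gamma$. By the codebook above, each has a representation with risk at most $2\gamma$ and size bounded in terms of $\gamma$ alone. Now fix a representation with at most $n/r^6$ values. For any randomized head, Lemma~\ref{lem:rank} gives a loss $\one_{E^c}\in\mathcal L$ with risk at least $1-2\gamma$. By the minimax theorem, one loss in $\mathcal L$ does this for all heads, and its regret is at least $1-3\gamma$.
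\end{remark}

\section{Discussion and limitations}
\label{sec:discussion}

The results limit how far loss-dependence can obstruct reusable compression. Suppose that every representation of the size in \eqref{eq:main} has regret at least $\rho$ for some loss. Then there is a single loss for which every $N$-valued representation has regret at least $(\rho-2\eta)/(m+1)$. Disagreement among losses accounts for the factors in Corollary~\ref{cor:price} and no more. The comparison is with the hardest bounded loss. A particular loss, such as zero-one loss, may of course need far fewer bits.

There are four limitations. First, the statements concern the population distribution. They give neither an efficient algorithm nor a sample complexity. Second, losses are bounded, so log loss is covered only after truncation. Third, for deterministic encoders with finitely many labels and inputs that have atoms, the optimal factor is located only between $m+1$ and $2m+1$. Fourth, the exponent $11$ in Theorem~\ref{thm:mult} has not been optimized.

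Two further questions remain open. One is whether the whole staircase persists without an additive term. The other, in view of Remark~\ref{rem:convex}, is which smaller classes of losses admit a dimension-free exchange of quantifiers.

\section{Conclusion}
\label{sec:conclusion}

If each bounded loss has a small, nearly Bayes-sufficient representation, then one small representation is nearly Bayes-sufficient for all of them. This holds for every joint distribution. Multiplying the number of bits by $1+1/m$ multiplies the regret by at most $m+1$, up to the stated additive terms, and noisy observations on a Cayley graph show that every step of this tradeoff is necessary.

\appendix

\section{From finite to standard Borel spaces}
\label{app:borel}

\begin{lemma}[Transfer]
\label{lem:borel}
Fix $M$, $N$ and $c,\eta\ge0$. If $u_P(M)\le c\,s_P(N)+\eta$ for all distributions on finite spaces, then the same holds on standard Borel spaces. The analogous statement for $u_P^{\det}$ holds when $\Y$ is finite.
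\end{lemma}

\begin{proof}
\emph{Finitely many labels.} Partition the probability simplex over $\Y$ into finitely many Borel sets of total variation diameter at most $\tau$. Let $\bar X$ be the cell containing $P(Y\in\cdot\mid X)$, and let $\bar P$ be the law of $(\bar X,Y)$. The map $p\mapsto\inf_a\sum_yp_y\ell(a,y)$ is $1$-Lipschitz in total variation. Hence, for every loss,
\[
R_\ell(X)\le R_\ell(\bar X)\le R_\ell(X)+\tau.
\]
It follows that $u_P\le u_{\bar P}+\tau$ and $u_P^{\det}\le u_{\bar P}^{\det}+\tau$. The best risk of an $N$-valued representation is the infimum of the Bayes risks over all restrictions of $\ell$ to at most $N$ actions. Applying the display to these restrictions gives $s_{\bar P}(N)\le s_P(N)+\tau$. Let $\tau\to0$.

\emph{General labels.} Put $\beta:=c\,s_P(N)+\eta$. Let $Y_1,Y_2,\dots$ be successively finer finite quantizations of $Y$ that generate the Borel sigma-algebra of $\Y$. A loss for $Y_j$ is also a loss for $Y$. The first part therefore gives an $M$-valued encoder $e^{(j)}$ with regret at most $\beta+1/j$ for all losses for $Y_j$. A subsequence converges weakly in $L^2(P_X)^M$ to an encoder, with output $H$. For each fixed $j$, the finite joint law of the output and $Y_j$ converges along this subsequence. Thus $H$ has regret at most $\beta$ for every loss that depends on the label only through some $Y_j$.

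Now take any loss $\ell$ and any predictor $f$, and put $q(x,y):=\ell(f(x),y)$. Let $q_j\in[0,1]$ be the conditional expectation of $q$, given the input and the $j$th quantized label, under $\frac12(P+P_X\otimes P_Y)$. By martingale convergence, $q_j\to q$ in both $L^1(P)$ and $L^1(P_X\otimes P_Y)$. For fixed $\tau>0$, the sets
\[
A_j:=\Bigl\{x:\int|q_j(x,y)-q(x,y)|\,P_Y(dy)\le\tau\Bigr\}
\]
therefore satisfy $P_X(A_j)\to1$. Regard $q_j$ as a loss with action space $A_j$. Its Bayes risk is at most $\E q_j(X,Y)+P_X(A_j^c)=\E q(X,Y)+o(1)$. So there are heads $c_j:[M]\to A_j$ with
\[
\E q_j(c_j(H),Y)\le\E q(X,Y)+\beta+o(1).
\]
Each head uses at most $M$ points of $A_j$, so replacing $q_j$ by $q$ on the left costs at most $M\tau$. The head $f\circ c_j$ then gives
$R_\ell(H)\le\E\,\ell(f(X),Y)+\beta+M\tau+o(1)$.
Let $j\to\infty$, then $\tau\to0$, and take the infimum over $f$.
\end{proof}

\section{The multiplicative bound}
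\label{app:mult}

By Lemma~\ref{lem:borel}, both spaces may be assumed finite. Let $\varepsilon=s_P(N)$, and let $T$ be the kernel of Lemma~\ref{lem:kernel}.

\subsection{Small regret forces small variation}

\begin{lemma}[A fixed set of thresholds]
\label{lem:thresholds}
Let $Z$ take finitely many values in $[0,1]$. There is a set $\mathcal B\subseteq[0,1]$ of at most $9N$ points, depending only on $N$ and the law of $Z$, with the following property. For every $N$-valued random variable $H$, with $\bar Z:=\E[Z\mid H]$,
\[
\E|Z-\bar Z|\le8N\sum_{t\in\mathcal B}\bigl(\E(Z-t)_+-\E(\bar Z-t)_+\bigr).
\]
\end{lemma}

\begin{proof}
Choose $A\subseteq[0,1]$ with at most $N$ points to minimize $e:=\E\dist(Z,A)$. Add to $A$ the points $0$ and $1$, and at most $8N-1$ quantiles of the measure $\E[\dist(Z,A)\one\{Z\in\cdot\}]$, so that each open interval between consecutive points has measure at most $e/(8N)$. There are at most $9N$ intervals. Let $\mathcal B$ be the set of their midpoints.

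Given $H$, put $v:=\E|Z-\bar Z|$, so that $v\ge e$. Define $U(t):=\E(Z-t)_+$, $\bar U(t):=\E(\bar Z-t)_+$ and $J:=U-\bar U$. By Jensen's inequality, every value of $H$ contributes a nonnegative amount to $J(t)$. At $t=\E[Z\mid H=i]$, the value $i$ contributes $\frac12\E[|Z-\bar Z|\one\{H=i\}]$. Hence $\max_{[0,1]}J\ge v/(2N)$.

Consider one interval $[b,b']$, with midpoint $t_0$, and let $L$ be the chord of $U$ over it. On this interval,
\[
0\le L-U\le\E\bigl[\min\{Z-b,b'-Z\}\one\{b<Z<b'\}\bigr]\le\frac e{8N}.
\]
The function $L-\bar U$ is concave and nonnegative there, so it is at most twice its value at $t_0$. Thus $J\le L-\bar U\le2J(t_0)+v/(4N)$ on the interval. Combining the two bounds gives $v\le8N\max_{t\in\mathcal B}J(t)$.
\end{proof}

\begin{lemma}[Clustering the conditional law]
\label{lem:cluster}
Let $z_y(x):=P(Y=y\mid X=x)$. There is a map $h:\X\to[N]$ such that $\bar z:=\E[z(X)\mid h(X)]$ satisfies
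\[
\E\|z(X)-\bar z\|_1\le144N^2\varepsilon.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:thresholds} to each $z_y(X)$ to obtain sets $\mathcal B_y$. For probability vectors $p$, define
\[
\Phi(p):=\frac1{9N}\sum_y\sum_{t\in\mathcal B_y}(p_y-t)_+.
\]
Define also
\[
w(x,y):=\frac1{9N}\Bigl(\sum_{t\in\mathcal B_y}\one\{z_y(x)>t\}-\sum_{y'}\sum_{t\in\mathcal B_{y'}}t\,\one\{z_{y'}(x)>t\}\Bigr).
\]
Both terms in parentheses lie in $[0,9N]$, so $\ell:=(1-w)/2$ is a loss with action space $\X$. Moreover $\sum_yp_yw(x,y)\le\Phi(p)$, with equality at $p=z(x)$. Choose $h:\X\to[N]$ with $\Reg_\ell(h(X))\le\varepsilon$. Then
\[
\E\Phi(z(X))-\E\Phi(\bar z)\le2\Reg_\ell(h(X))\le2\varepsilon.
\]
Summing Lemma~\ref{lem:thresholds} over $y$ bounds $\E\|z(X)-\bar z\|_1$ by $72N^2$ times the left side.
\end{proof}

\subsection{A codebook with an exact marginal}

A Markov kernel \emph{factors through $M$ values} if it is the composition of an $M$-valued encoder and a decoder.

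\begin{lemma}[Exact marginal, relative error]
\label{lem:exact}
Let $\rho$ be a nonzero finite nonnegative measure on $\X$. Let $D$ be a signed measure on $\X\times\Y$ with $D(x,\cdot)=0$ whenever $\rho(x)=0$. For $\delta\in(0,1)$ and $M=\lceil N^2/\delta^4\rceil$, there is a Markov kernel $K$ that factors through $M+1$ values and satisfies
\[
\rho K=\rho T^2,\qquad\|DK-DT^2\|_1\le28\delta\|D\|_1.
\]
\end{lemma}

\begin{proof}
If $D=0$, take $K(\cdot|x)$ proportional to $\rho T^2$. Otherwise rescale so that $\|D\|_1=1$. In this proof, the chain of Section~\ref{sec:kernel} is started from the law $|D|$, and $P_a$, $\mu_a$ and $\Lambda_1$ refer to that chain. Put $\theta:=N^2/\delta^2$. Since $\Lambda_1=G_1\cdot S_2/G_2$, the bounds \eqref{eq:moments} give $\Pr(\Lambda_1>\theta)\le2\delta$. For $\mu_1(w)>0$, define
\[
\Theta(w,x'):=\frac{(\rho T)(w)\,T(x'|w)}{\mu_1(w)\,(\rho T^2)(x')},\qquad
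T^\flat(x'|w):=T(x'|w)\one\{\Theta(w,x')\le\theta\},
\]
with $0/0=0$. Then $\E\,\Theta(X_1,X_2)\le\sum_{x'}\bar T(x')\le N$, so $\Pr(\Theta(X_1,X_2)>\theta)\le\delta$.

\emph{Sampling.} Draw $Z_1,\dots,Z_M$ independently from $\mu_1$, define $a_i$ and $A$ by \eqref{eq:weights}, and put
\[
K_0(x'|x):=\sum_ia_i(x)\,T^\flat(x'|Z_i).
\]
Let $F$ be either $D$ or $|D|$. Then $\E[FK_0]=FTT^\flat$, and $\|FTT^\flat-FT^2\|_1\le\delta$. For each $(x',y)$, the value $FK_0(x',y)$ is an average of $M$ independent terms. The $i$th has absolute value at most $P_2(x',y)\Lambda_1(y,Z_i,x')$, and the last factor has mean one when $P_2(x',y)>0$. Split each term according to whether $\Lambda_1\le\theta$. The bounded parts contribute at most $\sqrt{\theta/M}\le\delta$ to $\E\|FK_0-\E[FK_0]\|_1$. The other parts contribute at most $2\Pr(\Lambda_1>\theta)\le4\delta$. Therefore
\begin{equation}
\label{eq:k0}
\E\|FK_0-FT^2\|_1\le6\delta.
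\end{equation}

\emph{Normalization.} Put $B(x'):=(\rho K_0)(x')/(\rho T^2)(x')$. This is the average of the variables $\Theta(Z_i,x')\one\{\Theta(Z_i,x')\le\theta\}$, which have mean at most one. Hence $\E(B(x')-1)_+\le\sqrt{\theta/M}\le\delta$. Define
\[
K_1(x'|x):=\frac{K_0(x'|x)}{\max\{1,A(x)\}\,\max\{1,B(x')\}}.
\]
The kernel $K_1$ is a sum of $M$ nonnegative product terms, its rows have mass at most one, and $\rho K_1\le\rho T^2$. The inequality $1-1/(ab)\le(1-1/a)+(1-1/b)$ for $a,b\ge1$ gives
\[
\bigl\||D|(K_0-K_1)\bigr\|_1\le\sum_x\mu_0(x)(A(x)-1)_++\bigl\||D|K_0-P_2\bigr\|_1+\sum_{x'}\mu_2(x')(B(x')-1)_+.
\]
By \eqref{eq:norm} and \eqref{eq:k0}, the expectation of the right side is at most $8\delta$.

\emph{Completion.} Let $r(x)$ be the missing mass in row $x$ of $K_1$. Let $\sigma$ be the probability vector proportional to $\rho T^2-\rho K_1$, chosen arbitrarily if this difference vanishes. Put
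\[
K(x'|x):=K_1(x'|x)+r(x)\sigma(x').
\]
This is a Markov kernel with $M+1$ nonnegative product terms, so it factors through $M+1$ values. It satisfies $\rho K=\rho T^2$. Moreover
\[
\E\|D(K-K_1)\|_1\le1-\E\bigl\||D|K_1\bigr\|_1\le6\delta+8\delta.
\]
Altogether, $\E\|DK-DT^2\|_1\le6\delta+8\delta+14\delta$, so some codebook has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Take $h$ from Lemma~\ref{lem:cluster}. For each cell $c$ of positive probability, let $\rho_c$ be the restriction of $P_X$ to the cell and let $\bar z^c$ be the value of $\bar z$ on it. Put $D_c(x,y):=\rho_c(x)(z_y(x)-\bar z^c_y)$. Then
\[
P=\sum_c\bigl(\rho_c\otimes\bar z^c+D_c\bigr),\qquad\sum_c\|D_c\|_1\le144N^2\varepsilon.
\]
Apply Lemma~\ref{lem:exact} to each pair $(\rho_c,D_c)$, and let $K$ use the resulting kernel on cell $c$. Then $K$ factors through $N(\lceil N^2/\delta^4\rceil+1)$ values. The product terms cancel in $PK-PT^2$, so
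\[
\TV(PK,P)\le\TV(PT^2,P)+\tfrac12\sum_c\|D_cK-D_cT^2\|_1\le\bigl(2+2016\,N^2\delta\bigr)\varepsilon.
\]
Take $\delta=\eta/(2016N^2)$ and apply Lemma~\ref{lem:lecam}.
\end{proof}

\end{document}
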